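\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\ip}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Sharp variance and Gaussian fluctuations of the free energy\\ in the MSK model at critical temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
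\maketitle

\begin{abstract}
We study the multi-species Sherrington--Kirkpatrick model with Gaussian couplings, no external field, and species proportions that converge at rate $O(N^{-1/3})$. The variance profile $\Delta^2\neq0$ may be indefinite. We show that, at the critical inverse temperature $\beta_c$ and within $O(N^{-1/3})$ of it, the free energy has variance $\frac m6\log N+O(1)$. Here $m$ is the multiplicity of the eigenvalue that determines $\beta_c$, so $m=1$ for every irreducible model, including the bipartite one. In the same range, the free energy is within $O(1/\log N)$ of a Gaussian in total variation. When $\beta_c$ is approached from the low temperature side at rate $N^{-\alpha}$, the variance is $\frac m6\log N+O(1+N^{1-3\alpha})$. These results follow from non-asymptotic estimates valid for every bounded variance profile.
\end{abstract}

\section{Introduction}

The Sherrington--Kirkpatrick (SK) model \cite{SK} assigns to $\sigma\in\{-1,1\}^N$ the energy $H_N^{SK}(\sigma)=N^{-1/2}\sum_{i,j}g_{ij}\sigma_i\sigma_j$, with independent standard Gaussian couplings $g_{ij}$. Its free energy
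\[
F_N^{SK}(\beta)=\log\sum_{\sigma}\exp\big(\beta H_N^{SK}(\sigma)\big)
\]
has Gaussian fluctuations of order one when $\beta<\beta_c=1/\sqrt2$ \cite{ALR}. At $\beta_c$, the variance was predicted to grow like $\frac16\log N$ \cite{Aspelmeier}. Chen and Lam \cite{ChenLam} bounded it by $O(\log^2N)$, and Schertzer \cite{Schertzer} by $\frac14\log N+O(1)$. Dey and Kang \cite{DeyKang} obtained the predicted variance at distance of order $N^{-1/3}$ on the high temperature side. Du and Huang \cite{DuHuang} then proved
\begin{equation}\label{eq:SK}
\Var\big(F_N^{SK}(\beta_c)\big)=\tfrac16\log N+O(1),
\end{equation}
together with a central limit theorem. Y.~Chen \cite{YChen} gave a second proof of \eqref{eq:SK}, and Tierz \cite{Tierz} extended its upper bound to $|\beta-\beta_c|=O(N^{-1/3})$. Cheng, Liu, Shao and Xu \cite{CLSX} found the crossover to Tracy--Widom fluctuations at distance $N^{-1/3}\sqrt{\log N}$. The limit theorems of \cite{DuHuang,CLSX} come from a comparison with the spherical model, which uses the orthogonal invariance of the couplings.

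This paper concerns the multi-species SK (MSK) model, in which that invariance is lost.

\begin{definition}[MSK model]
Let $k\ge1$, let $\Lambda=\diag(\alpha_1,\dots,\alpha_k)$ have positive diagonal entries summing to one, and let $\Delta^2\ne0$ be a symmetric $k\times k$ matrix with non-negative entries. For each $N$, split $\{1,\dots,N\}$ into species $I_1,\dots,I_k$ so that $\Lambda_N:=\frac1N\diag(|I_1|,\dots,|I_k|)$ converges to $\Lambda$. Take independent centered Gaussian variables $g_{ij}$ with $\EE g_{ij}^2=\Delta^2_{a,b}$ for $i\in I_a$, $j\in I_b$. The Hamiltonian, partition function and free energy are
\begin{equation}\label{eq:model}
H_N(\sigma)=\frac1{\sqrt N}\sum_{i,j=1}^Ng_{ij}\sigma_i\sigma_j,\qquad
Z_N(\beta)=\sum_{\sigma\in\{-1,1\}^N}e^{\beta H_N(\sigma)},\qquad F_N(\beta)=\log Z_N(\beta).
\end{equation}
\end{definition}

The limiting free energy was found in \cite{Barra,Panchenko} for positive definite $\Delta^2$; see \cite{CIM} for the non-convex case. Dey and Wu \cite{DeyWu} proved a central limit theorem, for any $\Delta^2$, at every fixed $\beta$ below
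\begin{equation}\label{eq:betac}
\beta_c=\rho(2\Lambda\Delta^2)^{-1/2},
\end{equation}
where $\rho$ is the spectral radius. We call $\beta_c$ the critical inverse temperature. The best estimates we know at $\beta_c$ for general $k$ are those of Collins-Woodfin and Le \cite{CWL}. Assuming that $\Delta^2$ is positive semi-definite and $\Lambda_N=\Lambda+O(N^{-1})$, they showed that
\[
\Var\big(F_N(\beta_c)\big)=O(\log^2N),\qquad
\Var\Big(F_N\big(\sqrt{\beta_c^2+dN^{-\alpha}}\big)\Big)=O(\log^2N+N^{1-\alpha}).
\]
They left open the indefinite case, and in particular the bipartite model.

We remove the definiteness assumption, determine the critical variance up to a bounded error, prove a quantitative central limit theorem, and replace $N^{1-\alpha}$ by $N^{1-3\alpha}$. We write $\dTV$ and $W_2$ for the total variation and quadratic Wasserstein distances between laws.

\begin{theorem}\label{thm:main}
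Consider an MSK model with $\Lambda_N=\Lambda+O(N^{-1/3})$. Let $m$ be the multiplicity of $\beta_c^{-2}$ as an eigenvalue of $2\Lambda\Delta^2$, and put $v_N=\frac m6\log N$.
\begin{enumerate}
\item Fix $d\ge0$. Uniformly over $\beta>0$ with $|\beta^2-\beta_c^2|\le dN^{-1/3}$,
\begin{equation}
\Var\big(F_N(\beta)\big)=\frac m6\log N+O(1),\qquad
\EE F_N(\beta)=\log\EE Z_N(\beta)-\frac m{12}\log N+O(1),
\end{equation}
and $\overline F_N=F_N(\beta)-\EE F_N(\beta)$ satisfies
\begin{equation}\label{eq:rates}
\dTV\big(\overline F_N,\cN(0,v_N)\big)=O\Big(\frac1{\log N}\Big),\qquad
W_2\big(\overline F_N,\cN(0,v_N)\big)=O\Big(\frac1{\sqrt{\log N}}\Big).
\end{equation}
\item For fixed $\alpha>0$ and $d>0$,
\begin{equation}
\Var\Big(F_N\big(\sqrt{\beta_c^2+dN^{-\alpha}}\big)\Big)=\frac m6\log N+O\big(1+N^{1-3\alpha}\big).
\end{equation}
\end{enumerate}
\end{theorem}

By the Perron--Frobenius theorem, $m=1$ whenever $\Delta^2$ is irreducible. This covers the bipartite model $\Delta^2=[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}]$, for which $\beta_c=(4\alpha_1\alpha_2)^{-1/4}$. The Wasserstein distance in \eqref{eq:rates} tends to zero even though $\overline F_N$ is not rescaled. To our knowledge, the rates \eqref{eq:rates} are new also for the SK model.

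The species structure plays almost no part in the proof. The same estimates hold for any bounded profile, for instance when the number of species grows with $N$, and they are uniform over the whole high temperature phase.

\begin{theorem}\label{thm:general}
Let $N\ge2$ and $K\ge1$. Define $Z=Z_N(\beta)$ and $F=F_N(\beta)$ by \eqref{eq:model}, where the $g_{ij}$ are independent centered Gaussian variables such that the matrix
\[
S=(s_{ij})_{i,j=1}^N,\qquad s_{ij}=\frac{2\beta^2}N\EE g_{ij}^2,
\]
is symmetric with entries at most $K/N$. Let $\mu_1\ge\dots\ge\mu_N$ be its eigenvalues, and set
\begin{equation}\label{eq:V}
V=\frac12\sum_{j:\,\mu_j>1/2}\log\frac1{\max\{1-\mu_j,N^{-1/3}\}},\qquad \cE=1+N(\mu_1-1)_+^3.
\end{equation}
There is a constant $C$, depending only on $K$, such that:
\begin{enumerate}
\item $|\Var(F)-V|\le C\cE$ and $|\EE F-\log\EE Z+V/2|\le C\cE$;
\item $|\log\EE e^{\lambda(F-\EE F)}-\lambda^2V/2|\le C\cE\lambda^2$ for $|\lambda|\le1$;
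\item if $V\ge1$, then $\dTV(F-\EE F,\cN(0,V))\le C\cE/V$ and $W_2(F-\EE F,\cN(0,V))\le C\cE/\sqrt V$.
\end{enumerate}
\end{theorem}

\subsection{Proof set-up}

We work in the setting of Theorem \ref{thm:general}. For an edge $e=\{i,j\}$ of the complete graph, write $s_e=s_{ij}$, $\sigma_e=\sigma_i\sigma_j$ and $J_e=\beta(g_{ij}+g_{ji})/\sqrt N$. The $J_e$ are independent with laws $\cN(0,s_e)$, and
\begin{equation}\label{eq:L}
\frac Z{\EE Z}=L\,e^{\xi-\EE\xi^2/2},\qquad L=2^{-N}\sum_\sigma\exp\sum_e\Big(J_e\sigma_e-\frac{s_e}2\Big).
\end{equation}
Here $\xi=\beta N^{-1/2}\sum_ig_{ii}$ is independent of $L$ and has variance at most $K/2$.

The free energy is a convex Lipschitz function of a standard Gaussian vector. We use two published facts about any such random variable $X$. The first is W.-K.~Chen's theorem \cite[Theorem 1]{WKChen}:
\begin{equation}\label{eq:Chen}
\Psi(\lambda)=\lambda^{-1}\log\EE e^{\lambda X},\quad \Psi(0)=\EE X,\quad\text{is convex on }\RR.
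\end{equation}
The second is Ehrhard's inequality \cite{Ehrhard}, applied to the sublevel sets of $X$. With $\Phi$ the standard Gaussian distribution function, it gives that
\begin{equation}\label{eq:Ehrhard}
y\mapsto\Phi^{-1}\big(\PP(X\le y)\big)\quad\text{is concave}.
\end{equation}
These facts reduce both theorems to an upper bound on $\EE[L\log L]$ and a lower bound on $\EE L^{-1}$.

The closest earlier argument is Y.~Chen's proof of \eqref{eq:SK} in \cite{YChen}, which followed Schertzer's use of \eqref{eq:Chen} in \cite{Schertzer}. There, the SK variance is reduced by \eqref{eq:Chen} to an entropy and a negative moment. The entropy is then controlled through the information-percolation inequality \cite{AbbeBoix,PW} and the susceptibility of the critical Erd\H os--R\'enyi graph. We use the same outline, with three additions.
\begin{itemize}
\item We bound the negative moment from below for an arbitrary profile, by testing $L$ against an explicit polynomial in the cycles of the couplings (Lemma \ref{lem:negative}).
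\item We prove a susceptibility bound for inhomogeneous random graphs that uses only the top eigenvalue and remains valid above criticality (Lemma \ref{lem:susceptibility}).
\item We show that the two moment bounds control the entire law of the free energy (Lemma \ref{lem:convex}). This is a quantitative form of the result of \cite{FMP} that $\Psi$ is affine only when $X$ is Gaussian.
\end{itemize}
These arguments need the entries of $S$ to be non-negative, but not its eigenvalues. This is why indefinite profiles are covered.

\subsection{Beyond the critical window}

Part 2 of Theorem \ref{thm:main} determines the variance up to $O(1)$ when $\alpha\ge1/3$. This range cannot be enlarged in general. For the SK model with $1/4<\alpha<1/3$, the free energy has a non-degenerate limit law on the scale $N^{1/3-\alpha}$ \cite{CLSX}, so its variance is at least of order $N^{2/3-2\alpha}$. For $\alpha<1/3$ our result is only the upper bound $O(N^{1-3\alpha})$, and we do not expect that exponent to be optimal.

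\section{Proof}

Unless stated otherwise, $C$ denotes a constant that depends only on $K$ and may change from line to line. The theorems follow from three lemmas.

\begin{lemma}\label{lem:convex}
Let $X$ be a convex Lipschitz function of a standard Gaussian vector, with $\EE e^X=1$. Suppose that $v\ge0$ and $B\ge1$ satisfy
\begin{equation}\label{eq:hyp}
\EE[Xe^X]\le\frac v2+B,\qquad \log\EE e^{-X}\ge v-B.
\end{equation}
Then $|\EE X+v/2|\le B$, $|\Var(X)-v|\le4B$, and
\begin{equation}\label{eq:mgf}
\Big|\log\EE e^{\lambda(X-\EE X)}-\frac{\lambda^2v}2\Big|\le2B\lambda^2\qquad\text{for }|\lambda|\le1.
\end{equation}
If $v\ge1$, then, with a universal constant $C$,
\[
\dTV\big(X-\EE X,\cN(0,v)\big)\le\frac{CB}v,\qquad W_2\big(X-\EE X,\cN(0,v)\big)\le\frac{CB}{\sqrt v}.
\]
\end{lemma}

\begin{lemma}\label{lem:entropy}
In the setting of Theorem \ref{thm:general}, $\EE[L\log L]\le V/2+C\cE$.
\end{lemma}

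\begin{lemma}\label{lem:negative}
In the setting of Theorem \ref{thm:general}, $\log\EE L^{-1}\ge V-C\cE$.
\end{lemma}

We first deduce the theorems, and then prove the lemmas in order.

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:general}]
Let $X=F-\log\EE Z$. By \eqref{eq:L},
\[
\EE[Xe^X]=\EE[L\log L]+\tfrac12\EE\xi^2,\qquad \log\EE e^{-X}=\log\EE L^{-1}+\EE\xi^2.
\]
Lemmas \ref{lem:entropy} and \ref{lem:negative} therefore give \eqref{eq:hyp} with $v=V$ and $B=C\cE$. Theorem \ref{thm:general} follows from Lemma \ref{lem:convex}.

In an MSK model, $S=\frac{2\beta^2}NP\Delta^2P^T$, where $P$ is the $N\times k$ matrix whose columns are the indicators of the species. Since $P^TP=N\Lambda_N$, the non-zero eigenvalues of $S$ are those of $2\beta^2\Lambda_N^{1/2}\Delta^2\Lambda_N^{1/2}$. By Weyl's inequality, the eigenvalues of this matrix are within $O(N^{-1/3})$ of those of $2\beta^2\Lambda^{1/2}\Delta^2\Lambda^{1/2}$, which is similar to $2\beta^2\Lambda\Delta^2$.

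In both parts of Theorem \ref{thm:main} we have $\beta\to\beta_c$ and $\beta^2\ge\beta_c^2-dN^{-1/3}$. So $K$ can be chosen independently of $N$, the eigenvalues $\mu_1,\dots,\mu_m$ equal $\beta^2\beta_c^{-2}+O(N^{-1/3})$, and the others are at most $1-c$ for some $c>0$ and all large $N$. It follows that $V=v_N+O(1)$. Moreover $\cE=O(1)$ in part 1, and $\cE=O(1+N^{1-3\alpha})$ in part 2. Hence \eqref{eq:hyp} holds with $v=v_N$ and $B=O(\cE)$, and Lemma \ref{lem:convex} gives Theorem \ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:convex}]
All constants in this proof are universal. By \eqref{eq:Chen}, the smooth function $\psi(\lambda)=\Psi(\lambda)-(\lambda-1)v/2$ is convex. The hypotheses say that
\[
\psi(1)=0,\qquad\psi'(1)\le B,\qquad\psi(-1)\le B.
\]
Thus $\psi(0)=\EE X+v/2$ lies in $[-B,B/2]$. For $0<|\lambda|\le1$, convexity gives
\[
-2B\le\psi(0)-\psi(-1)\le\frac{\psi(\lambda)-\psi(0)}\lambda\le\psi(1)-\psi(0)\le B.
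\]
The quotient equals $\lambda^{-2}\log\EE e^{\lambda(X-\EE X)}-v/2$. This proves \eqref{eq:mgf}, and letting $\lambda\to0$ proves the variance estimate.

Now suppose $v\ge1$. Put $w=\sqrt v$ and $D=2B$, and let $G\sim\cN(0,1)$. Define
\[
\varphi(x)=\inf\{y:\PP(X-\EE X\le y)\ge\Phi(x)\},\qquad u(x)=\varphi(x)-wx.
\]
Then $\varphi$ is non-decreasing and $\varphi(G)$ has the law of $X-\EE X$. By \eqref{eq:Ehrhard}, $\varphi$ is convex. So $u$ is convex and $\EE u(G)=0$. We show that $u$ is small.

Let $a+bx$ be a supporting line of $u$. Then $a+(w+b)x$ is a supporting line of $\varphi$, so $b\ge-w$. By \eqref{eq:mgf} with $\lambda=\pm1$,
\[
a+\frac{(w+b)^2}2\le\log\EE e^{\varphi(G)}\le\frac v2+D,\qquad
-a+\frac{(w+b)^2}2\ge\log\EE e^{-\varphi(G)}\ge\frac v2-D.
\]
Together with $b\ge-w$, these give
\[
a\le D-|b|(w+b/2)\le D-\tfrac12|b|\max\{w,|b|\}.
\]
Applying this to a supporting line at the point $x$, we obtain
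\[
u(x)\le D\quad\text{for }|x|\le w/2,\qquad u(x)\le D+x^2/2\quad\text{for all }x.
\]
Next, $0=2\EE u(G)\le u(0)+\EE u(2G)\le u(0)+D+2$, so $u(0)\ge-2D$. Since $u(x)\ge2u(0)-u(-x)$, we get $|u(x)|\le5D$ for $|x|\le w/2$, and $|u(x)|\le5D+x^2/2$ for all $x$. By convexity, $u$ is therefore $(40D/w)$-Lipschitz on $I=[-w/4,w/4]$. Outside $I$ we have $1\le4|x|/w$, and hence
\[
|u(x)-u(0)|\le\frac{40D}w\big(|x|+|x|^3\big)\qquad\text{for all }x.
\]
As $\EE u(G)=0$, this yields $|u(0)|+(\EE u(G)^2)^{1/2}\le CB/w$. The coupling $(\varphi(G),wG)$ proves the Wasserstein bound.

For total variation, let $T=\varphi/w$. We have shown that $|T(0)|\le\eta$ and $|T'-1|\le\eta$ almost everywhere on $I$, where $\eta=CB/v$. We may assume $\eta\le1/2$, since otherwise the claim is trivial. Then $T$ is increasing and bi-Lipschitz on $I$, and $|T(x)-x|\le\eta(1+|x|)$ there. Consequently
\[
\Phi'(T(x))\,T'(x)\ge\Phi'(x)\big(1-C\eta(1+x^2)\big)\qquad\text{for almost every }x\in I.
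\]
For any Borel set $A$, a change of variables gives
\[
\PP(G\in A)\ge\int_{I\cap T^{-1}(A)}\Phi'(T(x))\,T'(x)\,\dd x\ge\PP(T(G)\in A)-\PP(G\notin I)-C\eta.
\]
Since $\PP(G\notin I)\le16/v$, the total variation bound follows.
\end{proof}

The remaining two lemmas use a series that approximates $V$. Set
\begin{equation}\label{eq:Vtilde}
\delta=N^{-1/3},\qquad\eps=(\mu_1-1)_+,\qquad t_0=\frac{1-\delta}{1+\eps},\qquad
\widetilde V=\sum_{n\ge2}\frac{t_0^n\tr S^n}{2n}.
\end{equation}
Then $\cE=1+(\eps/\delta)^3$ and $1-t_0\le\delta+\eps$. The entries of $S$ are non-negative, so its operator norm is $\mu_1$ and the series converges. We claim that
\begin{equation}\label{eq:compare}
|\widetilde V-V|\le C\cE.
\end{equation}
Indeed, $2\widetilde V=\sum_j\big(-\log(1-t_0\mu_j)-t_0\mu_j\big)$, and $\sum_j\mu_j^2\le K^2$. A term with $\mu_j\le1/2$ lies in $[0,\mu_j^2]$. There are at most $4K^2$ other terms. For each of them, $d_j=\max\{1-\mu_j,\delta\}$ satisfies
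\[
d_j\le1-t_0\mu_j\le(1-\mu_j)_++1-t_0\le(2+\eps/\delta)\,d_j.
\]
Taking logarithms proves \eqref{eq:compare}.

\begin{proof}[Proof of Lemma \ref{lem:entropy}]
As in \cite{YChen}, we express the entropy through an inference problem and compare that problem with percolation. Let $\sigma^*$ be uniform on $\{-1,1\}^N$, let $(B_e)$ be independent Brownian motions independent of $\sigma^*$, and define
\[
Y_e(t)=ts_e\sigma_e^*+\sqrt{s_e}\,B_e(t),\qquad L_t(y)=2^{-N}\sum_\sigma\exp\sum_e\Big(y_e\sigma_e-\frac{ts_e}2\Big).
\]
The law of $Y(1)$ has density $L_1$ with respect to the law of $J$, so $\EE[L\log L]=\EE\log L_1(Y(1))$. Write $\ip{\sigma_e}_t=\EE[\sigma_e^*\mid Y(t)]$. By Bayes' formula, the first two derivatives of $\log L_t$ in $y_e$, evaluated at $Y(t)$, are $\ip{\sigma_e}_t$ and $1-\ip{\sigma_e}_t^2$. It\^o's formula gives
\begin{equation}\label{eq:Ito}
\EE[L\log L]=\int_0^1\sum_es_e\,\EE\Big[\sigma_e^*\ip{\sigma_e}_t-\tfrac12\ip{\sigma_e}_t^2\Big]\dd t
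=\frac12\int_0^1\sum_es_e\,\EE\ip{\sigma_e}_t^2\,\dd t.
\end{equation}

Consider the random graph in which each edge $e$ is present independently with probability $1-e^{-ts_e}$. Let $\tau_t(i,j)$ be the probability that $i$ and $j$ are connected. Then
\begin{equation}\label{eq:infoperc}
\EE\ip{\sigma_i\sigma_j}_t^2\le\tau_t(i,j).
\end{equation}
This is a form of the information-percolation inequality of \cite{AbbeBoix,PW}, and we include its short proof. One edge at a time, replace $Y_e(t)$ by an erasure observation, which reveals $\sigma_e^*$ with probability $1-e^{-ts_e}$ and reveals nothing otherwise. After all replacements, the conditional mean of $\sigma_i^*\sigma_j^*$ is $\pm1$ if revealed edges connect $i$ to $j$, and $0$ if not. So it suffices to show that a replacement cannot decrease the second moment of this conditional mean.

Fix $e$ with $s:=ts_e>0$, and condition on the observations on all other edges. Let $T=\sigma_e^*$ have conditional mean $a$, and write $\EE[\sigma_i^*\sigma_j^*\mid T]=c_0+c_1T$. For either kind of observation $O$ on $e$,
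\[
\EE\big[\EE[\sigma_i^*\sigma_j^*\mid O]^2\big]=(c_0+c_1a)^2+c_1^2\big(1-a^2-\EE\Var(T\mid O)\big).
\]
For the erasure observation, $\EE\Var(T\mid O)=(1-a^2)e^{-s}$. The Gaussian observation has density $p(y)=e^{-s/2}(\cosh y+a\sinh y)$ with respect to $\cN(0,s)$, and $\Var(T\mid O=y)=(1-a^2)e^{-s}/p(y)^2$. By Jensen's inequality, in this case
\[
\EE\Var(T\mid O)=(1-a^2)e^{-s}\int\frac1p\,\dd\cN(0,s)\ge(1-a^2)e^{-s}.
\]
This proves \eqref{eq:infoperc}.

For $t\le t_0$ and $i\ne j$, a union bound over paths gives $\tau_t(i,j)\le\sum_{n\ge1}t^n(S^n)_{ij}$. Therefore
\[
\int_0^{t_0}\sum_{i<j}s_{ij}\tau_t(i,j)\,\dd t\le\frac12\int_0^{t_0}\sum_{n\ge1}t^n\tr S^{n+1}\,\dd t=\widetilde V.
\]
For $t>t_0$ we use $\tau_t\le\tau_1$ and Lemma \ref{lem:susceptibility} below:
\[
\int_{t_0}^1\sum_{i<j}s_{ij}\tau_t(i,j)\,\dd t\le(\delta+\eps)\frac KN\sum_{i,j}\tau_1(i,j)\le CN(\delta+\eps)^3\le C\cE.
\]
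The lemma now follows from \eqref{eq:compare}, \eqref{eq:Ito} and \eqref{eq:infoperc}.
\end{proof}

\begin{lemma}\label{lem:susceptibility}
With a universal constant $C$, we have $\sum_{i,j}\tau_1(i,j)\le CN^2(\delta+\eps)^2$.
\end{lemma}

\begin{proof}
Let $\omega_{ij}$ be the edge indicators of the random graph at $t=1$, and let $\cC_i$ be the vertex set of the cluster of $i$. The sum in question is $\sum_i\EE|\cC_i|$.

We first bound the tail of $|\cC_i|$. For $h>0$, put $\theta_i=1-\EE e^{-h|\cC_i|}$. Let $\cC_j^{(i)}$ be the cluster of $j$ after the vertex $i$ is deleted. It is independent of $\omega_{ij}$ and contained in $\cC_j$, and $|\cC_i|\le1+\sum_{j\ne i}\omega_{ij}|\cC_j^{(i)}|$. Decreasing functions of independent variables are positively correlated (Harris' inequality, see \cite[Chapter 2]{Grimmett}), so
\[
1-\theta_i\ge e^{-h}\prod_{j\ne i}\big(1-(1-e^{-s_{ij}})\theta_j\big)\ge\exp\big(-h-(S\theta)_i\big).
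\]
The last step uses the convexity of the exponential. Hence $\theta_i+\theta_i^2/2\le h+(S\theta)_i$. Multiply by $\theta_i$, sum over $i$, and use $\theta^TS\theta\le(1+\eps)\sum_i\theta_i^2$ to get
\[
\frac12\sum_i\theta_i^3\le h\sum_i\theta_i+\eps\sum_i\theta_i^2.
\]
By H\"older's inequality, $y=(N^{-1}\sum_i\theta_i^3)^{1/3}$ satisfies $y^2\le2h+2\eps y$. Thus $N^{-1}\sum_i\theta_i\le y\le2\eps+\sqrt{2h}$. Taking $h=1/n$ and applying Markov's inequality, we obtain
\begin{equation}\label{eq:tail}
\sum_i\PP(|\cC_i|\ge n)\le4N(\eps+n^{-1/2})\qquad\text{for all }n\ge1.
\end{equation}

Now fix $n=\lceil N^{2/3}\rceil\ge2$. Summing \eqref{eq:tail} up to $3n$ gives
\[
\sum_i\EE\big[|\cC_i|\,\mathbf 1_{\{|\cC_i|<3n\}}\big]\le CN(n\eps+\sqrt n)\le CN^2(\delta+\eps)^2.
\]
For larger clusters we split a spanning tree, an idea taken from Hutchcroft \cite{Hutchcroft}. A tree with $r\ge6$ vertices has a vertex at which every branch has at most $r/2\le\frac23(r-1)$ edges. Collect these branches in decreasing order of size until they contain at least $\frac13(r-1)$ edges. They then contain at most $\frac23(r-1)$ edges. So the tree is the union of two edge-disjoint subtrees, each with at least $r/3$ vertices.

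Let $\cA_i=\{|\cC_i|\ge n\}$, and let $\cA_i\circ\cA_j$ be the event that $\cA_i$ and $\cA_j$ are witnessed by disjoint sets of present edges. By the splitting, a cluster of size $r\ge3n$ contains at least $r^2/9$ ordered pairs $(i,j)$ for which $\cA_i\circ\cA_j$ occurs. The van den Berg--Kesten inequality \cite[Chapter 2]{Grimmett} states that $\PP(\cA_i\circ\cA_j)\le\PP(\cA_i)\PP(\cA_j)$. With \eqref{eq:tail}, it gives
\[
\sum_i\EE\big[|\cC_i|\,\mathbf 1_{\{|\cC_i|\ge3n\}}\big]\le9\Big(\sum_i\PP(\cA_i)\Big)^2\le CN^2(\delta+\eps)^2.\qedhere
\]
\end{proof}

It remains to bound the negative moment. For any real polynomial $f$ in the couplings, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
(\EE f)^2\le\EE[L^{-1}]\;\EE[Lf^2].
\end{equation}
We want $f$ to imitate a multiple of $L^{-1}$. Our choice is guided by the cycle expansion of \cite{ALR} and by the weights of Selberg's sieve, with cycles in the role of primes.

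\begin{proof}[Proof of Lemma \ref{lem:negative}]
By \eqref{eq:compare}, it suffices to prove $\log\EE L^{-1}\ge\widetilde V-C$. We may assume that $N$ is large in terms of $K$, because $\EE L^{-1}\ge1$ and $V\le C\log N$.

We may also assume $\mu_1\le1$. To see this, write $J=J'+J''$ as a sum of independent centered Gaussian vectors, where $J'$ has independent entries of variances $s_e/(1+\eps)$. Then $\EE[L\mid J']$ is the variable $L$ for the profile $S/(1+\eps)$. By Jensen's inequality, passing to this profile does not increase $\EE L^{-1}$, and it leaves $\widetilde V$ unchanged.

From now on $\eps=0$ and $t_0=1-\delta$. The columns of $S$ have Euclidean norm at most $K/\sqrt N$, and $S$ has operator norm at most one. Writing $S^n=SS^{n-2}S$ when $n\ge2$, we find that
\begin{equation}\label{eq:walk}
(S^n)_{ij}\le K^2/N\qquad\text{for all }n\ge1\text{ and all }i,j.
\end{equation}

Let $\ell=\lceil N^{1/3}\rceil$, $M=\lceil2K^2\ell\rceil$ and $q_e=s_e/(1+s_e)$. For a graph $U$ and edge variables $x=(x_e)$, write $x^U=\prod_{e\in U}x_e$. The letter $\gamma$ ranges over the simple cycles of the complete graph with length $3\le|\gamma|\le\ell$. Let $\cF$ be the set of families $\Gamma$ of pairwise vertex-disjoint such cycles with total length at most $M$, including the empty family. Define
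\[
f_\Gamma(x)=\prod_{\gamma\in\Gamma}(q^\gamma-x^\gamma),\qquad f(x)=\sum_{\Gamma\in\cF}f_\Gamma(x),\qquad A=\sum_{\Gamma\in\cF}\prod_{\gamma\in\Gamma}q^\gamma.
\]
We evaluate $f$ at $x_e=J_e/(1+s_e)$. The $x_e$ are independent and centered, so $\EE f=A$. We will show that
\begin{equation}\label{eq:goal}
\log A\ge\widetilde V-C,\qquad\EE[Lf^2]\le CA.
\end{equation}
By \eqref{eq:CS}, these two bounds finish the proof.

\medskip\noindent\emph{Step 1: the lower bound on $A$.}
The trace of $S^n$ is the total weight of closed walks of length $n$. By \eqref{eq:walk}, the walks that repeat a vertex have total weight at most $\binom n2N(K^2/N)^2$. The other walks count each cycle of length $n$ exactly $2n$ times. Since $q^\gamma\ge(1-|\gamma|K/N)s^\gamma$ and $0\le\tr S^n\le K^2$, we get
\begin{equation}\label{eq:cycles}
\sum_\gamma q^\gamma\ge\sum_{n=3}^\ell\Big(\frac{\tr S^n}{2n}-\frac{Cn}N\Big)
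\ge\widetilde V-\frac{K^2}4-\sum_{n>\ell}\frac{K^2(1-\delta)^n}{2n}-\frac{C\ell^2}N\ge\widetilde V-C.
\end{equation}

Form a random multiset of cycles by taking, independently for each $\gamma$, a Poisson number of copies with mean $q^\gamma$. It belongs to $\cF$ with probability $A\exp(-\sum_\gamma q^\gamma)$. The number of its cycles through a vertex $i$ is Poisson with mean
\[
\nu_i\le\frac12\sum_{n=3}^\ell(S^n)_{ii}\le\frac{K^2\ell}{2N}.
\]
So the probability that some vertex is covered more than once is at most $\sum_i\nu_i^2/2$, which is below $1/4$ for large $N$. The total length has mean $\sum_i\nu_i\le M/4$, so it exceeds $M$ with probability at most $1/4$. Hence $A\ge\frac12\exp(\sum_\gamma q^\gamma)$, and \eqref{eq:cycles} gives the first bound in \eqref{eq:goal}.

\medskip\noindent\emph{Step 2: reduction to Bernoulli variables.}
In \eqref{eq:L}, the exponential indexed by $\sigma$ is the density that shifts the mean of each $J_e$ to $s_e\sigma_e$. The polynomial $f$ is invariant under $x_e\mapsto\sigma_ex_e$, because $\prod_{e\in\gamma}\sigma_e=1$ for every cycle. Therefore $\EE[Lf^2]$ is the mean of $f^2$ when the $J_e$ are independent with laws $\cN(s_e,s_e)$. Under these laws, the first and second moments of $x_e$ both equal $q_e$. Since $f^2$ has degree at most two in each variable,
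\begin{equation}\label{eq:pairs}
\EE[Lf^2]=\sum_{\Gamma,\Gamma'\in\cF}\EE\big[f_\Gamma(\omega)f_{\Gamma'}(\omega)\big],
\end{equation}
where the $\omega_e$ are independent Bernoulli variables with means $q_e$.

\medskip\noindent\emph{Step 3: the pairs that contribute.}
Fix $\Gamma,\Gamma'\in\cF$ and consider the simple graph formed by all their edges. Its vertices have degree $2$, $3$ or $4$. Call those of degree at least $3$ \emph{branch vertices}. A component without branch vertices is a cycle $\gamma$ of $\Gamma$ or of $\Gamma'$. If it belongs to only one of the two families, then the centered factor $q^\gamma-\omega^\gamma$ is independent of all other factors, and the pair contributes zero to \eqref{eq:pairs}.

Every other pair has the form $\Gamma=\Gamma_0\sqcup\Gamma_1$, $\Gamma'=\Gamma_0\sqcup\Gamma_1'$. Here $\Gamma_0\in\cF$, and the union $U$ of the cycles of $\Gamma_1$ and $\Gamma_1'$ is vertex-disjoint from $\Gamma_0$ and has a branch vertex in each component. The graph $U$ may be empty, and it has at most $2M$ edges.

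Suppose that $U$ has $b$ branch vertices. They cut $U$ into $p$ segments, which are paths, possibly closed, whose interior vertices have degree two. Counting the ends of segments gives
\begin{equation}\label{eq:bp}
3b\le2p\le4b.
\end{equation}
Each cycle of $\Gamma_1$ or $\Gamma_1'$ contains a branch vertex, so these two families have at most $2b$ cycles in total. Expanding $f_{\Gamma_1}(\omega)f_{\Gamma_1'}(\omega)$ thus produces at most $4^b$ terms. The mean of each term has absolute value at most $q^U\le s^U$, since every edge of $U$ contributes at least one factor $q_e$. Also $\EE(q^\gamma-\omega^\gamma)^2\le q^\gamma$. Therefore
\[
\big|\EE[f_\Gamma(\omega)f_{\Gamma'}(\omega)]\big|\le4^bs^U\prod_{\gamma\in\Gamma_0}q^\gamma.
\]
Each segment lies entirely in $\Gamma_1$ only, in $\Gamma_1'$ only, or in both. So at most $3^p$ pairs $(\Gamma_1,\Gamma_1')$ give the same $U$. Summing over $\Gamma_0$, we obtain
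\begin{equation}\label{eq:second}
\EE[Lf^2]\le A\Big(1+\sum_{b\ge1}\ \sum_{3b/2\le p\le2b}4^b3^p\,\Sigma_{b,p}\Big),
\end{equation}
where $\Sigma_{b,p}$ is the sum of $s^U$ over all such graphs $U$ with $b$ branch vertices and $p$ segments.

\medskip\noindent\emph{Step 4: counting the graphs $U$.}
There are at most $N^b/b!$ choices for the set of branch vertices and at most $2^b$ choices for their degrees. The $2p$ ends can be paired into segments in at most $(2p-1)!!\le2^pp!$ ways. The lengths of the segments are positive integers with sum at most $2M$, which leaves $\binom{2M}p\le(2M)^p/p!$ choices. By \eqref{eq:walk}, the total weight of the segments with given endpoints and length is at most $K^2/N$. Thus
\[
\Sigma_{b,p}\le\frac{N^b}{b!}\cdot2^b\cdot2^pp!\cdot\frac{(2M)^p}{p!}\cdot\Big(\frac{K^2}N\Big)^p
=\frac{2^b(4K^2M)^p}{b!\,N^{p-b}}.
\]
By \eqref{eq:bp}, $p-b\ge p/3$ and $p\le2b$. Since $M\le CN^{1/3}$, it follows that $\Sigma_{b,p}\le C^b/b!$. The double sum in \eqref{eq:second} is therefore bounded by a constant depending only on $K$. This proves the second bound in \eqref{eq:goal}, and with it the lemma.
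\end{proof}

\end{document}
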